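# Isotone Optimization on a Finite Set: A Short Proof of Ubhaya's Limit Theorem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X=\{1,\dots,n\}$ carry a partial order $\preceq$, and let $\mathscr M\subset R^n$ be the closed convex cone of isotone functions, that is, of those $h$ for which $j\preceq k$ implies $h_j\le h_k$. Fix positive weights $w_j$ and, for each $1<p<\infty$, positive weights $w_{p,j}$. For nonempty $A\subset X$ put

$$\|y\|_{p,A}=\Big(\sum_{j\in A}w_{p,j}|y_j|^p\Big)^{1/p},\qquad \|y\|_{\infty,A}=\max_{j\in A}w_j|y_j|. \tag{1.1}$$

We omit $A$ when $A=X$, and we identify a real number with the corresponding constant function. Given $f\in R^n$ and $1<p\le\infty$, the problem $P_p$ is to minimize $\|f-h\|_p$ over $h\in\mathscr M$. For finite $p$ it has exactly one solution $g_p$, while $P_\infty$ may have many. A set $L\subset X$ is a *lower set* if $j\preceq k\in L$ implies $j\in L$. An *upper set* is the complement of a lower set.

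Ubhaya [12, Theorem 1] proved that if

$$0<\liminf_{p\to\infty}\,(w_{p,j}/w_j^p)\le\limsup_{p\to\infty}\,(w_{p,j}/w_j^p)<\infty\qquad\text{for all } j, \tag{1.2}$$

then $g_p$ tends to a solution of $P_\infty$ given by a max–min formula over upper and lower sets. In Section 2 we prove the whole of this theorem from the definitions, by truncating $g_p$ on a lower set. In Section 3, which is not needed for that proof, we add an explicit error bound.

The proof in [12] rests on the representation

$$g_{p,i}=\max_{U\ni i}\min_{L\ni i}u_p(L\cap U)=\min_{L\ni i}\max_{U\ni i}u_p(L\cap U),\qquad 1<p<\infty, \tag{1.3}$$

quoted from van Eeden [13]. Here $U$ and $L$ range over upper and lower sets, and $u_p(A)$ is the best constant approximation to $f$ in $\|\cdot\|_{p,A}$. Ubhaya shows that these constants converge and then passes to the limit in (1.3). For later treatments of such representations see [3], [6], [8] and [9]. Another approach describes the limit as a lexicographic minimizer of the errors; see Descloux [4] for subspaces and Stout [10] for isotone functions. Our proof needs neither (1.3), nor the constants $u_p(A)$ for finite $p$, nor a lexicographic construction.

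We borrow two ideas. The first is that an $l_p$ minimizer is optimal on each set where it can be modified, and that this property survives as $p\to\infty$. It comes from the theory of absolutely minimizing Lipschitz extensions [1, 2]. The second is to use level sets to trap a function between a min–max and a max–min, as is customary in proofs of formulas like (1.3); see [3, 6]. The elementary facts (2.3) and (2.4) below are also known (compare [12, Lemma 1] and [11, Section 2.1]), and we include their proofs.

## 2. Convergence of the $l_p$ Solutions

**Theorem 1.** *Let $X$ be a finite partially ordered set, and suppose that*

$$\lim_{p\to\infty}w_{p,j}^{1/p}=w_j>0\qquad\text{for all } j. \tag{2.1}$$

*Then $g_p$ converges as $p\to\infty$, its limit $g_\infty$ solves $P_\infty$, and for every $i$*

$$g_{\infty,i}=\max_{U\ni i}\min_{L\ni i}u_\infty(L\cap U)=\min_{L\ni i}\max_{U\ni i}u_\infty(L\cap U). \tag{2.2}$$

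*Here $U$ ranges over upper sets, $L$ ranges over lower sets, and $u_\infty(A)$ is the unique real number $u$ minimizing $\|f-u\|_{\infty,A}$.*

*Remarks.* (i) Taking $p$th roots shows that (1.2) implies (2.1). Thus Theorem 1 contains [12, Theorem 1].

(ii) The proof uses a special property of the uniform norm: if $s\ge u_\infty(A)$, then every function exceeding $s$ throughout $A$, constant or not, approximates $f$ on $A$ worse than $s$ does. The analogous statement fails for finite $p$. For example, with unit weights and $f=(0,6)$, the function $(4,6)$ is closer to $f$ in $l_2$ than the best constant $3$. This is why we pass to the limit first and identify it afterwards.

*Proof of Theorem 1.* We start with two observations about the norms. First, $\|y\|_{p,A}$ lies between $\max_{j\in A}w_{p,j}^{1/p}|y_j|$ and $n^{1/p}$ times that number. Hence, by (2.1), along any sequence $p\to\infty$,

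$$y_p\to y\quad\text{implies}\quad\|y_p\|_{p,A}\to\|y\|_{\infty,A}. \tag{2.3}$$

Second, $\|f-u\|_{\infty,A}$ is the larger of $\max_{j\in A}w_j(u-f_j)$ and $\max_{j\in A}w_j(f_j-u)$. These are continuous functions of $u$ with range $R$, the first strictly increasing and the second strictly decreasing. They cross exactly once, and the crossing point is the unique minimizer $u_\infty(A)$. Moreover,

$$\|f-s\|_{\infty,A}=\max_{j\in A}w_j(s-f_j)\qquad\text{for } s\ge u_\infty(A). \tag{2.4}$$

Since $w_{p,j}^{1/p}|f_j-g_{p,j}|\le\|f-g_p\|_p\le\|f\|_p\to\|f\|_\infty$, the $g_p$ stay bounded as $p\to\infty$. Let $g$ be their limit along any sequence $p\to\infty$ on which they converge. Then $g\in\mathscr M$. Applying (2.3) to the inequalities $\|f-g_p\|_p\le\|f-h\|_p$, $h\in\mathscr M$, shows that $g$ solves $P_\infty$. Denote the max–min in (2.2) by $a_i$ and the min–max by $b_i$. It suffices to prove that $g_i=a_i=b_i$ for each $i$, for then $g_p$ has only one limit point.

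Suppose that $g_i>a_i$, and choose $s\in(a_i,g_i)$ that is not a value of $g$. Then $U=\{j:g_j>s\}$ is an upper set containing $i$. By the definition of $a_i$, there is a lower set $L\ni i$ such that $A=L\cap U$ satisfies $u_\infty(A)\le a_i<s$. Truncate $g_p$ on $L$:

$$h_p=\min(g_p,s)\ \text{ on } L,\qquad h_p=g_p\ \text{ off } L.$$

This function is isotone. Indeed, if $j\preceq k$, then either both points lie in $L$, or $k\notin L$ and $h_{p,j}\le g_{p,j}\le g_{p,k}=h_{p,k}$.

For large $p$ in our sequence we have $\{j:g_{p,j}>s\}=U$, so $h_p$ equals $s$ on $A$ and $g_p$ off $A$. Cancelling the terms outside $A$ in $\|f-g_p\|_p^p\le\|f-h_p\|_p^p$ leaves $\|f-g_p\|_{p,A}\le\|f-s\|_{p,A}$. By (2.3) and (2.4),

$$\|f-g\|_{\infty,A}\le\|f-s\|_{\infty,A}=\max_{j\in A}w_j(s-f_j)<\max_{j\in A}w_j(g_j-f_j)\le\|f-g\|_{\infty,A},$$

a contradiction. Hence $g_i\le a_i$.

Now reverse the order and replace $f$ by $-f$. This changes the signs of $g_p$, $g$ and $u_\infty$ and interchanges upper and lower sets, so the inequality just proved becomes $b_i\le g_i$. A max–min never exceeds the corresponding min–max. Therefore $g_i\le a_i\le b_i\le g_i$, which proves the theorem. ∎

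## 3. Rate of Convergence

Rates of convergence of best $l_p$ approximations as $p\to\infty$ are studied in [5] and [7], and the order $1/p$ is familiar from that literature. In the isotone case an explicit constant can be obtained by replacing the truncation with a small shift on $L\cap U$, a standard perturbation in isotonic regression. Put

$$D=\max_j f_j-\min_j f_j,\qquad \rho_{p,j}=w_{p,j}/w_j^p,\qquad K_p=\Big(\sum_j\rho_{p,j}\Big)\Big/\min_j\rho_{p,j}.$$

**Theorem 2.** *Under the hypotheses of Theorem 1, for all $1<p<\infty$ and all $i$,*

$$|g_{p,i}-g_{\infty,i}|\le D\,(1-K_p^{-1/p})\le\frac{D\log K_p}{p}. \tag{3.1}$$

*Remarks.* (i) Under (1.2), $K_p$ is bounded for large $p$, so the error is $O(1/p)$. If $w_{p,j}=w_j^p$, then $K_p=n$.

(ii) The order $1/p$ cannot be improved in general. Take a chain of $n\ge3$ points, unit weights and $f=(1,\dots,1,0)$. Then $g_p$ is the constant $r/(1+r)$ with $r=(n-1)^{1/(p-1)}$, and $g_\infty=1/2$. Their difference is asymptotic to $\log(n-1)/(4p)$ as $p\to\infty$.

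*Proof of Theorem 2.* Fix $p$ and write $g=g_p$. We have $g\le\max_j f_j$, since otherwise $\min(g,\max_j f_j)$ would be a better isotone approximation. Also, by (1.1),

$$\big(\min_j\rho_{p,j}\big)\|y\|_{\infty,A}^p\le\|y\|_{p,A}^p\le\Big(\sum_j\rho_{p,j}\Big)\|y\|_{\infty,A}^p. \tag{3.2}$$

By the symmetry used in Section 2, it is enough to bound $d=g_i-g_{\infty,i}$ when $d>0$. Let $U=\{j:g_j\ge g_i\}$. By (2.2) there is a lower set $L\ni i$ such that $A=L\cap U$ satisfies $m:=u_\infty(A)\le g_{\infty,i}$.

If $j\preceq k\in A$ and $j\notin A$, then $j\in L\setminus U$, and so $g_j<g_k$. Lowering $g$ on $A$ by a sufficiently small $t>0$ therefore keeps it isotone. It follows that the convex function $t\mapsto\|g-t-f\|_{p,A}$ on $[0,\infty)$ has a local, and hence a global, minimum at $0$. Taking $t=d$ and using (3.2), we get

$$K_p^{-1/p}\|g-f\|_{\infty,A}\le\|g-d-f\|_{\infty,A}. \tag{3.3}$$

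Since $g-d\ge m$ on $A$, and $m$ is the crossing point found in Section 2,

$$\max_{j\in A}w_j(f_j-g_j+d)\le\max_{j\in A}w_j(f_j-m)=\max_{j\in A}w_j(m-f_j)\le\max_{j\in A}w_j(g_j-d-f_j).$$

Thus the right side of (3.3) equals $w_k(g_k-d-f_k)$ for some $k\in A$, while the left side is at least $K_p^{-1/p}w_k(g_k-f_k)$. Consequently

$$d\le(1-K_p^{-1/p})(g_k-f_k)\le(1-K_p^{-1/p})D.$$

The second inequality in (3.1) follows from $1-e^{-x}\le x$. ∎

## References

1. G. Aronsson, Extension of functions satisfying Lipschitz conditions, *Ark. Mat.* **6** (1967), 551–561.
2. T. Bhattacharya, E. DiBenedetto and J. Manfredi, Limits as $p\to\infty$ of $\Delta_pu_p=f$ and related extremal problems, *Rend. Sem. Mat. Univ. Politec. Torino*, special issue (1989), 15–68.
3. S. Chatterjee and D. Ghoshal, Pointwise minmax representations for total variation denoising on graphs, arXiv:2611.25287, 2026.
4. J. Descloux, Approximations in $L^p$ and Chebyshev approximations, *J. Soc. Indust. Appl. Math.* **11** (1963), 1017–1026.
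5. A. Egger and R. Huotari, Rate of convergence of the discrete Pólya algorithm, *J. Approximation Theory* **60** (1990), 24–30.
6. A. I. Jordan, A. Mühlemann and J. F. Ziegel, Optimal solutions to the isotonic regression problem, arXiv:1904.04761, 2019.
7. M. Marano, J. Navas and J. M. Quesada, Rate of convergence of the discrete Pólya algorithm from convex sets. A particular case, *J. Inequal. Pure Appl. Math.* **3** (2002), Article 50.
8. T. Robertson and F. T. Wright, Algorithms in order restricted statistical inference and the Cauchy mean value property, *Ann. Statist.* **8** (1980), 645–651.
9. T. Robertson, F. T. Wright and R. L. Dykstra, "Order Restricted Statistical Inference," Wiley, Chichester, 1988.
10. Q. F. Stout, Strict $L_\infty$ isotonic regression, *J. Optimization Theory Appl.* **152** (2012), 121–135.
11. Q. F. Stout, $L_\infty$ isotonic regression for linear, multidimensional, and tree orders, arXiv:1507.02226, 2015.
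12. V. A. Ubhaya, Isotone optimization. II, *J. Approximation Theory* **12** (1974), 315–331.
13. C. van Eeden, Testing and estimating ordered parameters of probability distributions, Ph.D. dissertation, University of Amsterdam, 1958.
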